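# A Finite-Sample Lin Theorem: How Many Generic Samples Certify Controllability of a Network with Known Topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural prior knowledge can reduce the amount of data needed to certify a property of an unknown linear system. This paper determines the reduction exactly for controllability, when the prior is a zero pattern of the system matrices, the state is measured, and the weights, initial states and inputs are in general position. To every structurally controllable pattern we attach an integer $T^\star$, defined by a Hall-type condition and computable by bipartite matchings. With at least $T^\star$ samples, almost all data sets certify that every consistent system is controllable. With $T^\star-1$ samples the certificate fails on a nonempty open set, and with fewer samples it fails almost always. The threshold is the same for one trajectory as for independent experiments, and it persists under sufficiently small bounded noise. When every node has a self-loop, it is also the threshold for stabilizability. For long records the condition reduces to Lin's criterion.

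## 1. Introduction

Data informativity asks whether all systems that explain a data set share a given property [1]. It allows conclusions to be drawn from records that are too short for identification. Without prior knowledge, however, the record must still grow with the system: certifying controllability of a system with $n$ states requires at least $n$ samples.

Zhang, Xu, Feng, Huang and You [2] recently added affine structural priors to this framework. They call data *weakly* informative if some consistent system has the property, and *strongly* informative if all do. They show that a prior can make fewer than $n$ samples strongly informative for controllability. They also show that testing this is NP-hard for general affine priors, and they give rank conditions for a single constraint of the form $S_\ell[A,B]S_r=Q$.

This leaves open how much data a prior saves. The question is especially natural for a known network topology, which is usually not a single constraint of that form. For this prior, weak informativity in the absence of data is structural controllability, characterized by Lin [3] and, for several inputs, by Shields and Pearson [4]. We ask: *after how many samples does weak informativity become strong, and how can this number be read from the graph?*

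We answer this for every zero pattern and for data in general position. The contributions are as follows.

1. **The exact threshold.** We replace the number of in-neighbors in Lin's criterion by a smaller count that depends on the number $T$ of samples. The resulting condition is necessary and sufficient for almost all data to be strongly informative for controllability (Theorem 1). It does not matter how the samples are divided among trajectories.

2. **Computation and comparison with identification.** The threshold $T^\star$ is computable in polynomial time (Theorem 2). With $m$ inputs and largest in-degree $d$, identification takes $d$ samples, whereas $d-m+1\le T^\star\le\min\{d,n+1\}$. Some networks have $d=n$ and $T^\star=2$.

3. **Stabilizability and noise.** The same threshold governs stabilizability when every node has a self-loop (Corollary 2), and controllability under sufficiently small quadratically bounded noise (Theorem 3).

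Several earlier works are related. Kang and You [5] determine the smallest input designs that decide controllability for all systems when no prior is available. Prior knowledge is used for identification in [6]–[8] and for robust design in [9]. As described in [2], the preprint [10] treats informativity with partially known entries. To our knowledge, no earlier work determines the sample threshold for controllability from the topology.

The partition formula used below comes from Dilworth truncation [11] and scene analysis [12]. It also occurs in the theory of MDS codes with prescribed zeros [13], [14], from which we borrow the idea of choosing sparse annihilators before the matrix they annihilate. Those results concern matrices whose rows can be chosen independently. The rows of a trajectory matrix are tied to one another and to the unknown weights; a delay chain, for example, produces a Hankel matrix. The main technical step, Lemma 3, controls this dependence. Our proofs do not use the theorems of [11]–[14].

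Section 2 formulates the problem and Section 3 states the threshold. Section 4 constructs the trajectories needed for its proof in Section 5. Section 6 gives extensions, and Section 7 concludes.

**Notations.** We write $a_+=\max\{a,0\}$, and $\mathbf 1_i$ is the $i$th unit vector. For a vector $e$, let $e(S)=\sum_{i\in S}e_i$. The matrix $Z_K$ consists of the rows of $Z$ indexed by $K$, and $y|_K$ is the restriction of a vector $y$. The space $\mathbb R^K$ is identified with the vectors supported in $K$. A set is *Zariski open* if its complement is a real algebraic set. "Almost all" means all points of a nonempty Zariski open set, so the exceptions have Lebesgue measure zero.

## 2. Problem formulation

### 2.1 System dynamics and observational data

Consider
$$x(t+1)=Ax(t)+Bu(t),\qquad x(t)\in\mathbb R^n,\quad u(t)\in\mathbb R^m. \tag{1}$$
Put $\theta=[A,B]$, $E=[I_n,0]$ and $z(t)=[x(t)^{\mathsf T},u(t)^{\mathsf T}]^{\mathsf T}$. The $i$th rows of $\theta$ and $E$ are $\theta_i$ and $E_i$.

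A *sample* is a pair $(z(t),x(t+1))$. The data consist of $T\ge1$ samples, taken from one or several trajectories of prescribed lengths. Collecting them as columns gives $Z\in\mathbb R^{(n+m)\times T}$ and $X_f=\theta Z$. Let $\xi$ be the vector of all initial states and inputs. Then $Z=Z(\theta,\xi)$ is polynomial in $(\theta,\xi)$.

### 2.2 Prior knowledge of the topology

Let $V=\{1,\dots,n\}$ be the state nodes, and number the input nodes $n+1,\dots,n+m$. Each $i\in V$ has a known set $N_i\subseteq\{1,\dots,n+m\}$ of in-neighbors. The prior set is
$$\Theta=\{\theta\in\mathbb R^{n\times(n+m)}:\ \theta_{ik}=0\text{ whenever }k\notin N_i\}.$$
The remaining entries are unknown and may be zero. Write $N(S)=\bigcup_{i\in S}N_i$ and $d=\max_i|N_i|$.

**Assumption 1.** The topology is structurally controllable, that is, $\Theta$ contains a controllable pair.

By [3], [4], this holds if and only if $|N(S)|\ge|S|$ for all $S\subseteq V$ and every state node is reachable from an input. Reachability fails exactly when $N(S)\subseteq S$ for some nonempty $S$. Assumption 1 is therefore equivalent to
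$$|N(S)|\ge|S|\ \text{ for all nonempty }S\subseteq V,\ \text{ strictly if }S\subseteq N(S). \tag{2}$$

### 2.3 Weak and strong data informativity

The directions that the data leave unresolved in row $i$ form the space of row vectors
$$L_i(Z)=\{c\in\mathbb R^{N_i}:\ cZ=0\}.$$
The systems consistent with the data and the prior are
$$\Sigma(\theta,Z)=\{\theta':\ \theta'_i\in\theta_i+L_i(Z)\text{ for all }i\in V\}. \tag{3}$$
We use (3) for arbitrary pairs $(\theta,Z)\in\Theta\times\mathbb R^{(n+m)\times T}$.

**Definition 1** ([1], [2]). The data are *weakly informative* for a property if some member of $\Sigma(\theta,Z)$ has it. They are *strongly informative*, or simply *informative*, if every member has it.

Under Assumption 1, almost every $\theta$ is controllable, so almost all data are weakly informative for controllability, whatever their length.

**Problem 1.** Determine the values of $T$ for which the data are strongly informative for controllability for almost all $(\theta,\xi)$.

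## 3. The sample threshold

### 3.1 Main result

For nonempty $S\subseteq V$, define
$$\mu_T(S)=|N(S)|-\min_{S=S_1\sqcup\dots\sqcup S_r}\ \sum_{a=1}^r\bigl(|N(S_a)|-T\bigr)_+, \tag{4}$$
where the minimum runs over all partitions of $S$. The interpretation is that $T$ samples leave $(|N(S_a)|-T)_+$ directions unresolved on the in-neighbors of the group $S_a$, and each such direction cancels one in-neighbor. The finite-sample version of (2) is
$$\mu_T(S)\ge|S|\ \text{ for all nonempty }S\subseteq V,\ \text{ strictly if }S\subseteq N(S). \tag{$\mathrm L_T$}$$

The number $\mu_T(S)$ is nondecreasing in $T$ and equals $|N(S)|$ for $T\ge d$. Under Assumption 1, there is thus an integer $1\le T^\star\le d$ such that, for $T\ge 1$, condition $(\mathrm L_T)$ holds exactly when $T\ge T^\star$.

**Theorem 1.** *Let Assumption 1 hold, and fix trajectory lengths with sum $T\ge1$.*

1. *If $T\ge T^\star$, the data are informative for controllability for almost all $(\theta,\xi)$.*
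2. *If $T=T^\star-1$, they fail to be informative for all $(\theta,\xi)$ in a nonempty open set.*
3. *If $T\le T^\star-2$, they fail to be informative for almost all $(\theta,\xi)$.*

*In particular, almost all data are informative if and only if $(\mathrm L_T)$ holds.*

The proof is given in Section 5. Example 2 shows that statement 2 cannot be strengthened to failure almost everywhere.

### 3.2 Computing the threshold

We now count unresolved directions node by node.

**Definition 2.** A vector $e\in\mathbb Z_{\ge0}^n$ is

- *$T$-feasible* if $e(S)\le(|N(S)|-T)_+$ for all $S\subseteq V$;
- *matchable* if $|S|+e(S)\le|N(S)|$ for all $S\subseteq V$;
- *admissible* if it is matchable and the last inequality is strict whenever $\emptyset\ne S\subseteq N(S)$.

A $T$-feasible vector $e$ is *maximal* if no $e+\mathbf 1_i$ is $T$-feasible.

By Hall's theorem, $e$ is matchable if and only if each node $i$ can be assigned $1+e_i$ of its in-neighbors, with none assigned twice. Condition (2) says that $e=0$ is admissible. The next two results are proved in the Appendix.

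**Lemma 1.** *(a) If $e$ is maximal $T$-feasible, then $V$ can be partitioned into blocks $G$ with $e(G)=(|N(G)|-T)_+$.*

*(b) If $(\mathrm L_T)$ holds, every $T$-feasible vector is admissible. Conversely, if one maximal $T$-feasible vector is admissible, then $(\mathrm L_T)$ holds.*

**Theorem 2.** *Under Assumption 1, $T^\star$ can be computed by bipartite matchings in time polynomial in $n+m$.*

**Corollary 1.** *Under Assumption 1,*
$$d-m+1\le T^\star\le\min\{d,n+1\}.$$
*In particular, $T^\star=d$ for single-input networks.*

**Proof.** The one-block partition gives $\mu_T(S)\ge\min\{|N(S)|,T\}$, so $(\mathrm L_{n+1})$ holds. For the lower bound, let $|N_i|=d$. The vector $e=(d-T^\star)\mathbf 1_i$ is $T^\star$-feasible, hence admissible. Thus $n+d-T^\star\le|N(V)|\le n+m$. The first inequality is strict if $V\subseteq N(V)$, and the second is strict otherwise. $\square$

For comparison, almost all data identify $\theta$ if and only if $T\ge d$. Necessity is clear from (3), and sufficiency follows from Proposition 1(a) below with $e=0$.

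**Example 1.** Let $1\le h<n$. Take $h$ hub nodes with $N_i=V$. Give each of the other $m=n-h$ nodes two in-neighbors, namely itself and an input of its own. Then $d=n$, and Corollary 1 gives $T^\star\ge h+1$.

For $T=h+1$, placing $n-h-1$ on one hub and zero elsewhere gives a maximal $T$-feasible vector $e$. A set $S$ with at least one hub and $q$ other nodes has $|S|+e(S)\le n+q-1<|N(S)|$. A set without hubs has $|N(S)|=2|S|$. Hence $e$ is admissible, and $T^\star=h+1$ for every $n$. With one hub, two samples certify controllability, while identification needs $n$.

**Example 2.** Let $n=3$, $m=1$, $N_1=\{1,4\}$, $N_2=\{1,2,3\}$ and $N_3=\{1,3\}$, so that $T^\star=3$. Take the system $x_1^+=u$, $x_2^+=x_3$, $x_3^+=x_1$, with $x(0)=(1,0,-1)^{\mathsf T}$, $u(0)=0$ and $u(1)=1$. The systems consistent with these two samples are
$$A=\begin{bmatrix}0&0&0\\ a&a&1+a\\ 1&0&0\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\\0\end{bmatrix},\qquad a\in\mathbb R.$$
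Here $\det[B,AB,A^2B]=-(a^2+a+1)$ has no real zero. For nearby $(\theta,\xi)$, the consistent set is again a line along which only row 2 varies, and the determinant is again a quadratic with negative discriminant. So at $T=T^\star-1$ both outcomes occur on open sets.

**Remark 1.** General position is essential in statement 3. If $A$ is unrestricted and $B$ is diagonal with $m=n$, then $\mu_n(V)=n$ and $T^\star=n+1$. Yet one specially designed sample, with $x(0)=0$ and all inputs equal to one, determines $B$ and certifies controllability when $B$ is nonsingular.

## 4. Trajectories with prescribed unresolved directions

The spaces $L_i(Z)$ depend on $\theta$ through the trajectory, which makes them hard to analyze directly. We reverse the order: we first choose $\theta$ and the unresolved directions, and then find a trajectory that they annihilate.

### 4.1 The augmented pencil

Let $\mathcal D_e$ be the space of matrices $D$ that have, for each $i\in V$, exactly $e_i$ designated rows supported in $N_i$. These rows and $\theta_i$ are said to have *type* $i$. For $(\theta,D)\in\Theta\times\mathcal D_e$, set
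$$P(s)=\begin{bmatrix}\theta-sE\\ D\end{bmatrix}.$$
We call $(\theta,D)$ *generic* if its free entries are algebraically independent over $\mathbb Q$.

We use Hall's theorem in the following form. A matrix whose nonzero entries are algebraically independent has full row rank if and only if any $r$ rows together have nonzero entries in at least $r$ columns. If $e$ is $T$-feasible, a generic $D$ therefore keeps full row rank after any $T$ columns are deleted. Hence
$$\text{every nonzero vector in the row space of }D\text{ has more than }T\text{ nonzero entries.} \tag{5}$$

The following extension of Lin's theorem is proved in the Appendix.

**Lemma 2.** *(a) If $e$ is admissible, there is a nonzero polynomial $\varphi$ with rational coefficients such that $\varphi(\theta,D)\ne0$ implies that $P(\lambda)$ has full row rank for all $\lambda\in\mathbb C$.*

*(b) If $e$ is matchable but not admissible, there are a nonempty open set $\mathcal U\subseteq\Theta\times\mathcal D_e$ and a nonempty $S\subseteq V$ with the following property. For each $(\theta,D)\in\mathcal U$, some $P(\lambda)$ with real $\lambda>1$ has a real left null vector whose support consists exactly of the rows with types in $S$.*

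### 4.2 The dynamics create no short relations

The constraint $Dz(t)=0$, combined with (1), can force further linear relations among the entries of $z(t)$. We show that these too involve more than $T$ nodes.

Let $(\theta,D)$ be generic, and let $\mathbb K\subset\mathbb R$ be the field generated by its entries. Choose a matrix $W(s)$ over $\mathbb K[s]$ whose columns form a basis of $\ker P(s)$ over $\mathbb K(s)$. Let $\mathcal M\subseteq\mathbb R^{n+m}$ be the span of the columns of all $W(\lambda)$, $\lambda\in\mathbb R$. Omitting finitely many $\lambda$ does not change this span.

**Lemma 3.** *If $e$ is admissible and $T$-feasible, then $\mathcal M|_K=\mathbb R^K$ for every set $K$ of at most $T$ nodes.*

**Proof.** Let $w_k(s)$ be the $k$th row of $W(s)$. Call $K$ *dependent* if the polynomial vectors $w_k$, $k\in K$, are linearly dependent over $\mathbb K$. Their coefficients lie in $\mathbb K$, so this is equivalent to dependence over $\mathbb R$. We must show that no set of size at most $T$ is dependent.

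*Step 1: differentiating a relation.* Let $c\in\mathbb K^K$ satisfy $cW=0$. Then
$$c=\pi(s)P(s) \tag{6}$$
for a row vector $\pi$ over $\mathbb K(s)$. This vector is polynomial. Otherwise its leading Laurent coefficient at a pole $\lambda\in\mathbb C$ would be a left null vector of $P(\lambda)$, contrary to Lemma 2(a).

Let $\rho$ be a row of $P$ of type $j$, and let $k\in N_j$. Since the free entries are algebraically independent, differentiation $\partial$ with respect to the free entry in position $(\rho,k)$ is a derivation of $\mathbb K[s]$ with $\partial s=0$. Apply it to (6) and multiply by $W$ on the right. As $PW=0$, this gives $(\partial c)W=\pi_\rho w_k$. The vector $\partial c$ is again supported in $K$. Therefore
$$\pi_\rho w_k\in\operatorname{span}_{\mathbb K}\{w_l:l\in K\}\quad\text{for every row }\rho\text{ of type }j\text{ and every }k\in N_j. \tag{7}$$

*Step 2: no $w_k$ is zero.* Suppose $K_0=\{k:w_k=0\}$ is nonempty, and let $S=\{j\in V:N_j\subseteq K_0\}$. For $j\in S$ we have $sw_j=\sum_k\theta_{jk}w_k=0$, so $S\subseteq K_0$.

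For each $k\in K_0$, apply Step 1 with $K=\{k\}$ and $c=\mathbf 1_k^{\mathsf T}$. The span in (7) is zero, so (6) uses only rows with types in $S$. These rows thus span $|K_0|$ distinct unit vectors over $\mathbb K(s)$, and
$$|K_0|\le|S|+e(S)\le|N(S)|\le|K_0|.$$
Equality holds throughout, and $\emptyset\ne S\subseteq K_0=N(S)$. This contradicts admissibility.

*Step 3: descent on the degree.* Suppose that the smallest dependent sets have size $r\le T$. Among them, choose $K$ minimizing $h=\max_{k\in K}\deg w_k$, and take a nonzero relation $c\in\mathbb K^K$. Write (6) as
$$c=p(s)(\theta-sE)+q(s)D.$$
If $p=0$, then $c$ lies in the row space of $D$, contrary to (5). So $p$ has a degree $a\ge0$. Comparing coefficients of $s^{a+1}$ gives $q_{a+1}D=p_aE\ne0$. Some row $\rho$ of $D$ therefore has $\deg\pi_\rho\ge1$.

Let $j$ be the type of $\rho$. Since $e_j\ge1$, feasibility gives $|N_j|>T$. By (7), all $\pi_\rho w_k$ with $k\in N_j$ lie in a space of dimension $r-1$ whose elements have degree at most $h$. Hence any $r$ nodes of $N_j$ form a dependent set, and $\deg w_k\le h-1$ for each of them. This contradicts the choice of $K$. $\square$

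### 4.3 Ranks of finite trajectories

Let $\mathcal Z_T(\theta,D)$ be the linear space of matrices $Z=[z(0),\dots,z(T-1)]$ satisfying
$$\theta z(t)-Ez(t+1)=0\quad(0\le t\le T-2),\qquad Dz(t)=0\quad(0\le t\le T-1). \tag{8}$$
These are the data matrices of the single trajectories of $\theta$ that $D$ annihilates.

**Lemma 4.** *Let $e$ be admissible and $(\theta,D)$ generic. If a linear map $C$ satisfies $\dim C\mathcal M\ge T-1$ and $\dim C(\ker D)\ge T$, then $\operatorname{rank}CZ=T$ for almost all $Z\in\mathcal Z_T(\theta,D)$.*

**Proof.** It suffices to find one such $Z$. Choose successively distinct real numbers $\lambda_1,\dots,\lambda_{T-1}$ and vectors $z_j\in\ker P(\lambda_j)$ such that the $Cz_j$ are linearly independent. Then
$$Z^0=\sum_{j=1}^{T-1}z_j\,[1,\lambda_j,\dots,\lambda_j^{T-1}]$$
satisfies (8), and $CZ^0$ has rank $T-1$. Its kernel is spanned by the coefficient vector $f$ of $f(s)=\prod_j(s-\lambda_j)$.

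We claim that $\{Zf:Z\in\mathcal Z_T(\theta,D)\}=\ker D$. The left side is contained in the right. If a row vector $c$ annihilates the left side, then the functional $Z\mapsto cZf$ is a linear combination of the equations (8). In polynomial form,
$$f(s)c=p(s)(\theta-sE)+q(s)D,\qquad\deg p\le T-2.$$
Setting $s=\lambda_j$ and using Lemma 2(a) gives $p(\lambda_j)=0$ for all $T-1$ values of $j$. Hence $p=0$, and $c$ lies in the row space of $D$. This proves the claim.

We can thus choose $Z^1\in\mathcal Z_T(\theta,D)$ with $CZ^1f\notin\operatorname{im}CZ^0$. Then $C(Z^0+\epsilon Z^1)$ has rank $T$ for small $\epsilon\ne0$. $\square$

For $T\le n+m$, call $Z\in\mathbb R^{(n+m)\times T}$ *uniform* if any $T$ of its rows are linearly independent. The vectors in $\mathbb R^K$ that annihilate a uniform $Z$ form a space of dimension $(|K|-T)_+$.

**Proposition 1.** *Let $T\le n+m$, let $e$ be admissible and $T$-feasible, and let $(\theta,D)$ be generic.*

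*(a) For $1\le T'\le T$, almost all $Z\in\mathcal Z_{T'}(\theta,D)$ are uniform.*

*(b) Suppose that $e+\mathbf 1_i$ is also $T$-feasible. Let $Y\subseteq\mathbb R^{N_i}$ have dimension $\kappa\ge1$, and let $1\le T'\le T+1-\kappa$. Then $\operatorname{im}Z_{N_i}\cap Y=\{0\}$ for almost all $Z\in\mathcal Z_{T'}(\theta,D)$.*

**Proof.** (a) Since $\mathcal M\subseteq\ker D$, Lemma 3 allows Lemma 4 to be applied to the projection onto any $T'$ coordinates.

(b) We have $|N_i|>T$, so $\dim\mathcal M|_{N_i}\ge T$ by Lemma 3. Append to $D$ a new generic row $c$ of type $i$, obtaining $D'$. By (5), $\dim(\ker D')|_{N_i}\ge T$. Since $D'$ has full row rank, $c$ vanishes on $(\ker D')|_{N_i}$ but not on $(\ker D)|_{N_i}$. Thus $\dim(\ker D)|_{N_i}\ge T+1$. Now apply Lemma 4, with length $T'$, to restriction to $N_i$ followed by the quotient by $Y$. $\square$

## 5. Proof of Theorem 1

Two observations are used throughout.

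First, a single trajectory can be cut into pieces of the prescribed lengths. Suppose an open set of pairs $(\theta,Z)$ contains a pair in which $Z$ is a single trajectory of $\theta$. Then its preimage under $(\theta,\xi)\mapsto(\theta,Z(\theta,\xi))$ is nonempty and open. The same holds for Zariski open sets. It therefore suffices to construct such sets of pairs.

Second, the orthogonal projector $I-Z_{N_i}Z_{N_i}^\dagger$ onto $L_i(Z)$ is a continuous rational function on the uniform matrices. Given $D^0\in\mathcal D_e$, define $D(Z)\in\mathcal D_e$ by projecting each row of type $i$ onto $L_i(Z)$. If $D^0Z^0=0$, then $D(Z^0)=D^0$.

### 5.1 Informativity from $T^\star$ samples on

Further samples only shrink the consistent set, so we may take $T=T^\star$. Let $e$ be maximal $T$-feasible. It is admissible by Lemma 1(b). Choose a generic $(\theta^0,D^0)$ and, by Proposition 1(a), a uniform $Z^0\in\mathcal Z_T(\theta^0,D^0)$. With $\varphi$ from Lemma 2(a), the set
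$$\mathcal G=\{(\theta,Z):\ Z\text{ is uniform and }\varphi(\theta,D(Z))\ne0\} \tag{9}$$
is Zariski open and contains $(\theta^0,Z^0)$.

Let $(\theta,Z)\in\mathcal G$, and form $P(s)$ from $\theta$ and $D(Z)$. For a block $G$ of Lemma 1(a), the rows of $D(Z)$ with types in $G$ are $(|N(G)|-T)_+$ independent vectors of $\mathbb R^{N(G)}$ that annihilate $Z$. Since $Z$ is uniform, they span all such vectors. Every $L_i(Z)$ is therefore contained in the row space of $D(Z)$.

Any $\theta'\in\Sigma(\theta,Z)$ thus has the form $\theta+\Gamma D(Z)$, and
$$\theta'-\lambda E=[I_n,\Gamma]\,P(\lambda)$$
has full row rank for every $\lambda\in\mathbb C$. By the PBH test, $\theta'$ is controllable. This proves statement 1.

### 5.2 Failure below $T^\star$

We use the following certificate. Suppose that for a nonempty $S\subseteq V$ and a real $\lambda$,
$$\sum_{l\in S}v_l(\theta_l-\lambda E_l)+\sum_{l\in S}c_l=0,\qquad v_l\in\mathbb R\setminus\{0\},\quad c_l\in L_l(Z). \tag{10}$$
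Replacing $\theta_l$ by $\theta_l+c_l/v_l$ for $l\in S$ then gives a member of $\Sigma(\theta,Z)$ with uncontrollable eigenvalue $\lambda$.

Let $T_0=T^\star-1\ge1$. The zero vector is admissible, while by Lemma 1(b) a maximal $T_0$-feasible vector is not. Passing from one to the other in unit steps, we find an admissible $e$ and a node $i$ such that $e'=e+\mathbf 1_i$ is $T_0$-feasible but not admissible.

Put $\sigma(S)=|N(S)|-|S|-e(S)\ge0$. Let $S$ minimize $\sigma$ among the sets containing $i$, and take $S$ inclusion-minimal with this property. Set $\kappa=\sigma(S)+1$. Since $e'$ is not admissible, $\kappa\in\{1,2\}$. Moreover, $\kappa=2$ exactly when $e'$ is matchable. Fix a generic $(\theta^0,D^0)\in\Theta\times\mathcal D_e$, with pencil $P^0(s)$.

**Failure almost everywhere for $1\le T\le T_0+1-\kappa$.** For $j\in S$, let $Q_j$ consist of the rows of $P^0(0)$ with types in $S$, except $\theta^0_j$, restricted to the columns $N(S)$. It has $|N(S)|-\kappa$ rows.

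Append $\kappa$ new generic rows of type $i$. The resulting square matrix satisfies Hall's condition. Indeed, the number of its rows with types in a proper subset $S'\subset S$ is at most

- $|S'|+e(S')\le|N(S')|$, if $i\notin S'$;
- $|S'|+e(S')+\kappa\le|N(S')|$, if $i\in S'$, because then $\sigma(S')\ge\kappa$.

The square matrix is therefore nonsingular. So $\ker Q_j$ has dimension $\kappa$, and restriction to $N_i$ maps it injectively onto a space $Y_j\subseteq\mathbb R^{N_i}$.

By Proposition 1, there is a uniform $Z^0\in\mathcal Z_T(\theta^0,D^0)$ with $\operatorname{im}Z^0_{N_i}\cap Y_j=\{0\}$ for all $j\in S$. If $y\in\mathbb R^{N(S)}$ is annihilated by $Q_j$ and by $L_i(Z^0)$, then $y|_{N_i}$ lies in this intersection, so $y=0$. The rows of $D^0$ of type $l$ belong to $L_l(Z^0)$. Hence $(\theta^0,Z^0)$ satisfies
$$\operatorname{span}\{\theta_l:l\in S\setminus\{j\}\}+\sum_{l\in S}L_l(Z)=\mathbb R^{N(S)}\qquad\text{for all }j\in S. \tag{11}$$

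The pairs with $Z$ uniform that satisfy (11) form a Zariski open set, since (11) is a full-rank condition on rational matrices. At such a pair, for each $j\in S$, there is a relation $\sum_{l\in S}v_l\theta_l+\sum_{l\in S}c_l=0$ with $c_l\in L_l(Z)$ and $v_j=1$. A suitable real combination of these relations has all $v_l\ne0$. This is (10) with $\lambda=0$.

Since $T_0+1-\kappa\ge T^\star-2$, statement 3 follows. If $\kappa=1$, statement 2 follows as well.

**Failure on an open set for $\kappa=2$ and $T=T_0$.** Now $e'$ is matchable, so $P^0(0)$ keeps full row rank when a generic row of type $i$ is appended. Hence there is $y\in\ker P^0(0)$ with $y|_{N_i}\ne0$. Proposition 1, applied to the line spanned by $y|_{N_i}$, gives a uniform $Z^0\in\mathcal Z_T(\theta^0,D^0)$ with $y|_{N_i}\notin\operatorname{im}Z^0_{N_i}$. Thus some $c\in L_i(Z^0)$ has $cy\ne0$.

Appending $c$ to $D^0$ gives a point $(\theta,D)\in\Theta\times\mathcal D_{e'}$ at which $P(0)$ has full row rank and $\mathcal Z_T(\theta,D)$ contains the uniform matrix $Z^0$.

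Whenever $P(0)$ has full row rank, the equations (8) are linearly independent: their matrix is block triangular, with diagonal blocks $P(0),\dots,P(0),D$. On this Zariski open set, the orthogonal projector onto $\mathcal Z_T(\theta,D)$ is rational in $(\theta,D)$. Applying it to $Z^0$ shows that $\mathcal Z_T(\theta,D)$ contains a uniform matrix for almost all $(\theta,D)\in\Theta\times\mathcal D_{e'}$.

We can therefore choose $(\theta^1,D^1)$ in the open set $\mathcal U$ that Lemma 2(b) provides for $e'$, together with a uniform $Z^1\in\mathcal Z_T(\theta^1,D^1)$. Define $D(Z)$ by projecting $D^1$. For all $(\theta,Z)$ near $(\theta^1,Z^1)$ we have $(\theta,D(Z))\in\mathcal U$. The null vector in Lemma 2(b) is then a relation (10) with $\lambda>1$. This proves statement 2. $\square$

**Remark 2.** Section 5.1 also gives a test for measured data. Take any consistent $\theta$, let the rows of $D$ be a basis of $\sum_iL_i(Z)$, and check that $P(\lambda)$ has full row rank for all $\lambda\in\mathbb C$. Passing this test always certifies controllability. For $T\ge T^\star$, almost all data pass it, using the first $T^\star$ samples.

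## 6. Extensions

### 6.1 Stabilizability and feedback design

**Corollary 2.** *If Assumption 1 holds and $i\in N_i$ for all $i\in V$, then Theorem 1 holds for stabilizability, with the same $T^\star$.*

**Proof.** Controllability implies stabilizability, which gives statement 1. With self-loops, $\theta^0-2E$ belongs to $\Theta$, and $(\theta^0-2E,D^0)$ is generic. We may thus form $Q_j$ from $P^0(2)$ instead of $P^0(0)$, and replace $\theta_l$ by $\theta_l-2E_l$ in (11). This yields (10) with $\lambda=2$. The last part of Section 5.2 already yields $\lambda>1$. $\square$

Finding one gain for all consistent systems can take much more data than certifying that each of them is stabilizable.

**Proposition 2.** *Let Assumption 1 hold, and suppose that $i\in N_i$ and $T<|N_i\cap V|$ for some node $i$. Then, for almost all $(\theta,\xi)$, no gain $F$ makes $A'+B'F$ Schur stable for all $[A',B']\in\Sigma(\theta,Z)$.*

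**Proof.** By Proposition 1(a) with $e=0$, we may assume that $Z$ is uniform. If such an $F$ exists, the affine function $\operatorname{Tr}(A'+B'F)$ is bounded on $\Sigma(\theta,Z)$, hence constant. So $L_i(Z)$ annihilates the $i$th column $y$ of $[I_n,F^{\mathsf T}]^{\mathsf T}$, which means that $y|_{N_i}=Z_{N_i}f$ for some $f$. The vector $y$ vanishes at the other state nodes of $N_i$, and there are at least $T$ of them. Uniformity gives $f=0$, contradicting $y_i=1$. $\square$

In Example 1, a common stabilizing gain thus requires $n$ samples in general position, although $h+1$ samples certify controllability.

### 6.2 Noisy data

Add a process disturbance to (1). With the same initial states and inputs $\xi$, the recorded matrices now satisfy $\tilde X_f=\theta\tilde Z+\Omega$, where $\Omega$ collects the disturbances. Assume a known bound $\Omega\Omega^{\mathsf T}\preceq\varepsilon^2I$, that is, $\|\Omega\|\le\varepsilon$ in the spectral norm. The consistent set becomes
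$$\Sigma_\varepsilon=\{\theta'\in\Theta:\ \|\tilde X_f-\theta'\tilde Z\|\le\varepsilon\}.$$
For $T<d$ this set is unbounded, so robustness of the certificate does not follow from compactness.

**Theorem 3.** *Let Assumption 1 hold.*

1. *If $T\ge T^\star$, then for almost all $(\theta,\xi)$ there is $\varepsilon_0>0$ such that every member of $\Sigma_\varepsilon$ is controllable whenever $\|\Omega\|\le\varepsilon\le\varepsilon_0$.*
2. *If $T<T^\star$, there is an open set of triples $(\theta,\xi,\Omega)$, containing a triple with $\Omega=0$, on which $\Sigma_\varepsilon$ has an uncontrollable member for every $\varepsilon\ge\|\Omega\|$. If $T\le T^\star-2$, this holds for almost all triples.*

**Proof.** For statement 1, discard samples so that $T=T^\star$; the noise bound remains valid. For almost all $(\theta,\xi)$, the noiseless pair $(\theta,Z)$ lies in the open set $\mathcal G$ of (9). Also $\tilde Z=Z+O(\varepsilon)$.

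Let $\theta'\in\Sigma_\varepsilon$, so that $\|(\theta'-\theta)\tilde Z\|\le2\varepsilon$. The component of $\theta'_i-\theta_i$ orthogonal to $L_i(\tilde Z)$ has norm at most $2\varepsilon\|\tilde Z_{N_i}^\dagger\|$. This is $O(\varepsilon)$ because $Z$ is uniform. Hence $\theta'\in\Sigma(\theta'',\tilde Z)$ for some $\theta''=\theta+O(\varepsilon)$ in $\Theta$, with constants independent of $\theta'$ and $\Omega$. For small $\varepsilon$ we have $(\theta'',\tilde Z)\in\mathcal G$, and $\theta'$ is controllable by Section 5.1.

For statement 2, note that $\Sigma_\varepsilon\supseteq\Sigma(\theta,\tilde Z)$ and that $\tilde Z$ is polynomial in $(\theta,\xi,\Omega)$. Take the preimages of the open and Zariski open sets of pairs constructed in Section 5.2. $\square$

## 7. Conclusions

For a known zero pattern and data in general position, weak informativity for controllability becomes strong at a number of samples determined by the graph alone. That number is given by Lin's criterion after each unresolved direction has been charged one in-neighbor. It is computable by matchings, and one trajectory attains the same threshold as independent experiments.

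The results do not cover priors that fix nonzero entries or couple different rows, and the noise margin in Theorem 3 is not quantified. Remark 1 also shows that specially designed experiments can be much shorter than generic ones. Their minimum length for a given topology remains open.

## Appendix: Proofs of some technical results

**Proof of Lemma 1.** (a) Let $H=\{i\in V:|N_i|>T\}$. Feasibility forces $e_i=0$ outside $H$, and we take those nodes as singleton blocks. Call a nonempty $G\subseteq H$ *tight* if $e(G)=|N(G)|-T$.

For $i\in H$, maximality gives a set $S\ni i$ with $e(S)=|N(S)|-T$. Then $S\cap H$ is tight, so the tight sets cover $H$. If tight sets $G$ and $G'$ intersect, then
$$e(G\cup G')\ge|N(G)|+|N(G')|-|N(G\cap G')|-T\ge|N(G\cup G')|-T,$$
so their union is tight. The maximal tight sets therefore partition $H$.

(b) If $e$ is $T$-feasible, every sum in (4) is at least $e(S)$. So $\mu_T(S)\le|N(S)|-e(S)$, which proves the first assertion.

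Conversely, let $e$ be maximal and admissible. Given a nonempty $S$, let $G_1,\dots,G_r$ be the blocks that meet it. Put $S_a=S\cap G_a$ and $\bar S=\bigcup_aG_a$. For both kinds of block,
$$|N(G_a)|-|N(S_a)|=e(G_a)-(|N(S_a)|-T)_+.$$
The sum of the left sides is at least $|N(\bar S)|-|N(S)|$. Hence
$$\mu_T(S)\ge|N(S)|-\sum_a(|N(S_a)|-T)_+\ge|N(\bar S)|-e(\bar S)\ge|\bar S|\ge|S|.$$
If $\mu_T(S)=|S|$, then $\bar S=S$ and $|N(S)|=|S|+e(S)$. Admissibility then gives $S\not\subseteq N(S)$. $\square$

**Proof of Theorem 2.** For $b\in\mathbb Z^n_{\ge0}$, one bipartite matching with $b_i$ copies of node $i$ decides whether $b(S)\le|N(S)|$ for all $S$. Call this *testing $b$*.

Fix $T\le d$. If $e$ is $T$-feasible, then $e+\mathbf 1_i$ is $T$-feasible exactly when $e+(T+1)\mathbf 1_i$ passes the test. Starting from zero, raise each coordinate in turn as far as possible. This gives a maximal $T$-feasible $e$ after at most $2n+m$ tests. By Lemma 1(b), it remains to decide whether $e$ is admissible.

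One test, with $b_i=1+e_i$, decides whether $e$ is matchable. Suppose it is, and call $S$ *critical* if $|S|+e(S)=|N(S)|$. Since $|N(\cdot)|$ is submodular, unions of critical sets are critical. A node $i\in U$ lies in a critical subset of $U$ exactly when $\mathbf 1_i+\sum_{j\in U}(1+e_j)\mathbf 1_j$ fails the test.

Start with $U=V$. Repeatedly delete from $U$ a node that lies outside $N(U)$ or in no critical subset of $U$. A critical set $S\subseteq N(S)$ never loses a node in this process. Conversely, the final $U$ is critical and satisfies $U\subseteq N(U)$. So $e$ is admissible if and only if the final $U$ is empty. This takes $O(n^2)$ tests. Repeating the procedure for $T=1,\dots,d$ yields $T^\star$. $\square$

**Proof of Lemma 2.** Let $e$ be matchable, and let $\nu$ be the number of free entries of $(\theta,D)$. We work over $\mathbb C$. For a nonempty set $R$ of rows of $P$, with set of types $S$, consider the tuples $(\theta,D,g,\lambda)$ such that $gP(\lambda)=0$ and $g$ has support exactly $R$. Normalize one fixed entry of $g$ to $1$. Let $\mathcal J_R^0$ and $\mathcal J_R^*$ be the sets of such tuples with $\lambda=0$ and $\lambda\ne0$, respectively.

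For each $k\in N(S)$, the $k$th equation of $gP(\lambda)=0$ can be solved for one free entry in column $k$. For $k\notin N(S)$, the equation is vacuous unless $R$ contains the row $\theta_k$, in which case it forces $\lambda=0$. Consequently $\dim\mathcal J_R^0=\nu-|N(S)|+|R|-1$. The set $\mathcal J_R^*$ is either empty or isomorphic over $\mathbb Q$ to
$$(\mathbb C\setminus\{0\})^{|R|}\times\mathbb C^{\nu-|N(S)|},$$
with $\lambda$ as one of the coordinates.

We have $|R|\le|S|+e(S)\le|N(S)|$. So the projection of $\mathcal J_R^0$ to the $(\theta,D)$-space is never dense. The projection of $\mathcal J_R^*$ can be dense only if $R$ consists of all rows with types in $S$, $|S|+e(S)=|N(S)|$, and $S\subseteq N(S)$.

(a) Admissibility excludes this case. Each of the finitely many projections therefore lies in a proper algebraic set defined over $\mathbb Q$. Take a nonzero $\varphi$ vanishing on all of them.

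(b) Choose a nonempty $S_0\subseteq N(S_0)$ with $|S_0|+e(S_0)=|N(S_0)|$. The rows of $P(s)$ with types in $S_0$ are supported in $N(S_0)$ and form a square pencil $P_0(s)$. We show that its determinant depends on $s$.

By Hall's theorem, there is a perfect matching $\tau$ of its rows to its columns through free entries. Draw an arc $\rho\to\rho'$ whenever the entry $(\rho,\tau(\rho'))$ of $P_0(s)$ is not identically zero. Take a strongly connected component with no outgoing arc. A row of type $j$ has arcs to all rows of type $j$, so this component contains some row $\theta_j$. Since $j\in N(S_0)$, the term $-s$ in that row defines an arc. This arc stays in the component and so lies on a cycle, possibly a loop.

Changing $\tau$ along this cycle gives a term of $\det P_0(s)$ that is divisible by $s$. Different terms of the fully expanded determinant are different monomials in the free entries, so this term does not cancel.

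Thus $\det P_0(s)$ has a root for a dense set of complex $(\theta,D)$. One of the projections above is therefore dense. It must be the projection of some $\mathcal J_R^*$ in which $R$ consists of all rows with types in a set $S$. The Jacobian of this projection has rank $\nu$ outside a proper algebraic subset, and hence at some real point with $\lambda>1$. The image of a small real neighborhood of that point contains the required open set $\mathcal U$. $\square$
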